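\documentclass[12pt,reqno]{amsart}
\usepackage{amsthm,amsmath,amssymb,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\hf}{\widehat f}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Sharp Convergence Rates on Perfect Classification for Functional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine when a kernel classifier approaches perfect classification of functional data exponentially fast, and how fast it is otherwise. Wakayama and Imaizumi (2024) stated an exponential rate under the Delaigle--Hall condition together with entropy and small ball conditions. We show that these hypotheses guarantee no rate for any classifier, and replace the statement by three sharp results. First, for a universal kernel, the rate is exponential if and only if the two classes have disjoint supports. The exponential bound needs no entropy or small ball condition, and it holds for all small regularization coefficients simultaneously. Second, if the Delaigle--Hall condition holds with order $s\in(0,1)$ and the entropy exponent is $\gamma$, the minimax error is of exact order $n^{-s}(\log n)^{-2s/\gamma}$, and a kernel classifier attains it. Third, for Gaussian processes with polynomially decaying coefficients, which the entropy condition excludes, the Gaussian kernel classifier with regularization coefficient $\lambda$ has error $(\lambda+1/n)^{1+o(1)}$.
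\end{abstract}

\maketitle

\section{Introduction}

In functional classification, one predicts a label $Y\in\{-1,1\}$ from a random curve $X$. A distinctive feature of the problem is \textit{perfect classification}. Delaigle and Hall \cite{DH} found a condition on the means and covariances of the two classes under which linear rules have arbitrarily small misclassification error. For Gaussian classes with a common covariance, the condition says that the two laws are mutually singular \cite{BCT}.

It is a separate matter to learn such a rule from $n$ curves. On spaces with polynomial metric entropy, Meister \cite{Me} showed that the nonparametric minimax rate is only logarithmic in $n$. Wakayama and Imaizumi \cite{WI} asked whether the Delaigle--Hall condition removes this obstacle. They considered the regularized empirical loss minimizer $\hf_{n,\lambda}$ in a reproducing kernel Hilbert space (RKHS) $\mH$ with a universal kernel. Their Theorem~1 states that the misclassification error $R$ satisfies
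\begin{equation}\label{eq:WI}
E\Big[R(\hf_{n,\lambda})-\inf_{f\in\mH}R(f)\Big]\le 2\exp(-\beta n)
\end{equation}
under the Delaigle--Hall condition, an entropy bound with exponent $\gamma$, and a small ball condition. For large $n$, the admissible coefficients are $(\log n)^{-1/\gamma}\le\lambda\le\overline\lambda$. They point out that the entropy bound is restrictive and excludes Gaussian processes.

We show that \eqref{eq:WI} is false under those hypotheses (Remark~\ref{rem:WI}), so an improvement must first identify where it is true. This study does so, extends the bound beyond the entropy condition, and finds the true rates in the remaining cases.
\begin{enumerate}
\item \textit{An exact criterion.} The bound \eqref{eq:WI} holds if and only if the two classes have disjoint supports. When it holds, the error is zero for all $\lambda\in(0,\overline\lambda]$ at once, with probability at least $1-2e^{-\beta n}$. For the Gaussian kernel the criterion covers all bounded data, even with infinite entropy, if supports are taken in the weak topology.
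\item \textit{The minimax rate.} Under the entropy bound and a Delaigle--Hall condition of order $s$, the best possible error is of order $n^{-s}(\log n)^{-2s/\gamma}$. Thus a quantitative Delaigle--Hall condition does overcome the logarithmic rate, and entropy affects only a logarithmic factor.
\item \textit{Gaussian processes.} In the standard model with polynomially decaying coefficients, the Gaussian kernel classifier has error $(\lambda+1/n)^{1+o(1)}$. No tuning of $\lambda$ and the bandwidth gives a superpolynomial rate.
\end{enumerate}

Sufficient conditions for exponential rates go back to \cite{KB,AT}, and were developed for kernel methods in \cite{PRB,NS,VMDR}. The closest result is that of Cabannes and Vigogna \cite{CV}. It covers the hinge loss on separated classes, for a suitable $\lambda$ and under a polynomial lower bound on the mass of balls. The principle that separation gives an exponential rate is therefore known. Our first result adds its converse, as well as uniformity in $\lambda$ without mass or entropy conditions. Minimax rates for Gaussian classes are given in \cite{GGM,WSCL,BLR}. These works concern models with a positive Bayes error, whereas our classes are mutually singular.

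Three arguments are specific to this paper. The first is a change of measure which shows that a common support point rules out an exponential rate. The second is a comparison of neighboring observations in a leave-one-out analysis. Classical leave-one-out bounds \cite{JH,Zh} already lead to the order $n^{-s}$ at $\lambda\asymp1/n$; the comparison allows $\lambda\ll1/n$ and yields the exact order. The third is a monotonicity of Gaussian kernel classifiers under translations. We also borrow several ideas: the convergence of regularized solutions to the maximum margin direction \cite{RZH}, reduced convex hulls \cite{BB}, and lower bounds based on unobserved atoms \cite{De,AL}.

Section~\ref{sec:pre} describes the setting. Section~\ref{sec:main} states the results and outlines the proofs, and Section~\ref{sec:con} discusses their limits. The appendices give the full proofs.

\subsection{Notation}
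We write $\ip\cdot\cdot$ and $\|\cdot\|$ for the inner product and norm of $L^2=L^2([0,1])$, and add a subscript for $\mH$. The covering number $\mN(\eps,\mX)$ is the least number of closed balls of radius $\eps$ in $L^2$ that cover $\mX$. We put $t_+=\max\{t,0\}$, and $P_n$ is the empirical measure. Positive constants $c,C$ may change from line to line. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to such constants.

\section{Preliminary}\label{sec:pre}

\subsection{Problem Setting}
Let $\mX\subset L^2$ be a Borel set, and let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)\sim P$ on $\mX\times\{-1,1\}$. Put $w=P(Y=-1)\in(0,1)$, and let $P_\pm$ be the law of $X$ given $Y=\pm1$. The misclassification error is
\[
R(f)=P\{Yf(X)\le0\}.
\]
We call $P$ \textit{perfectly classifiable} if $P_+$ and $P_-$ are mutually singular.

\subsection{Methodology: RKHS Classifier}
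Let $\mH$ be a separable RKHS on $\mX$ whose kernel $K$ is measurable and satisfies $K(x,x)\le1$. The main example is the Gaussian kernel $\exp(-\|x-x'\|^2/h)$ with bandwidth $h>0$. Write $K_x=K(x,\cdot)$ and $Z=YK_X$, so that $Yf(X)=\ip fZ_\mH$. As in \cite{WI}, we study
\[
\hf_{n,\lambda}=\operatorname*{argmin}_{f\in\mH}\ \frac1n\sum_{i=1}^n\ell(Y_if(X_i))+\lambda\|f\|_\mH^2,\qquad\lambda>0 .
\]
We consider two losses of the form $\ell(t)=\int_t^\infty a(u)\,du$.
\begin{itemize}
\item The \textit{logit loss}, used in \cite{WI}, has $a(t)=1/(1+e^t)$.
\item The \textit{smooth hinge loss} has $a(t)=1$ for $t\le0$, $a(t)=\cos^2t$ for $0\le t\le\pi/2$, and $a(t)=0$ for $t\ge\pi/2$.
\end{itemize}
The results hold for both unless stated otherwise. In both cases $a$ is nonincreasing with values in $[0,1]$, the functions $a$ and $a'$ are Lipschitz, and
\begin{equation}\label{eq:a}
a(1)\ge1/4,\qquad t\,a(t)\le1\quad(t\in\R).
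\end{equation}
The first-order condition for the minimizer is
\begin{equation}\label{eq:foc}
\hf_{n,\lambda}=\sum_{i=1}^n\alpha_iZ_i,\qquad
\alpha_i=\frac{a(Y_i\hf_{n,\lambda}(X_i))}{2n\lambda}\in\Big[0,\frac1{2n\lambda}\Big].
\end{equation}

\section{Main Result on Convergence of Misclassification Error}\label{sec:main}

\subsection{Delaigle--Hall Condition and Its Order}
Suppose that $E\|X\|^2<\infty$. Let $\mu_\pm$ and $\Sigma_\pm$ be the mean and covariance operator of $P_\pm$. Put
\[
\Delta=\mu_+-\mu_-,\qquad q=w(1-w),\qquad \Sigma_0=w\Sigma_-+(1-w)\Sigma_+ .
\]
The covariance of $X$ is $\Sigma=\Sigma_0+q\,\Delta\otimes\Delta$. The following is the form of the condition used in \cite{WI}.

\begin{definition}[Delaigle--Hall condition]
Let $\Sigma$ be strictly positive definite, and let $\psi_M$ be $\Sigma^{-1}$ applied to the projection of $\Delta$ on the first $M$ eigenfunctions of $\Sigma$. The condition holds if
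$\ip\Delta{\psi_M}^2/\ip{\psi_M}{\Sigma_\pm\psi_M}\to\infty$ for both signs.
\end{definition}

We measure the strength of the condition by
\[
\omega(r)=\inf_{b\in\R,\ \psi\in L^2}\big\{E(Y-b-\ip\psi X)^2+r\|\psi\|^2\big\},\qquad r>0 .
\]

\begin{lemma}\label{lem:DH}
We have $\omega(r)=4q/\{1+q\ip\Delta{(\Sigma_0+r)^{-1}\Delta}\}$. If $\omega(0+)=0$, then $P$ is perfectly classifiable. If $\Sigma$ is strictly positive definite, then $\omega(0+)=0$ is equivalent to the Delaigle--Hall condition.
\end{lemma}

We say that the condition holds \textit{with order $s$} if $\omega(r)\lesssim r^s$. Like the original condition, this involves only first and second moments.

\begin{example}[Decaying coefficients]\label{ex:poly}
Let $\Sigma_+=\Sigma_-$ have an orthonormal eigenbasis $(\phi_j)_{j\ge1}$ with eigenvalues $\theta_1\ge\theta_2\ge\cdots$, and put $\Delta_j=\ip\Delta{\phi_j}$. Suppose that
\begin{equation}\label{eq:poly}
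\theta_j\asymp j^{-\kappa_1},\qquad|\Delta_j|\asymp j^{-\kappa_2},\qquad\kappa_1>1,\qquad1<2\kappa_2<\kappa_1+1 .
\end{equation}
By Lemma~\ref{lem:DH}, $\omega(r)\asymp r^s$ as $r\to0$, where $s=(1+\kappa_1-2\kappa_2)/\kappa_1\in(0,1)$.
\end{example}

\subsection{Conditions}
The \textit{margin} of $P$ in $\mH$ is
\[
\delta=\sup_{\|f\|_\mH\le1}\operatorname*{ess\,inf}\,Yf(X).
\]
The next assumption is used only in Theorem~\ref{thm:exp}(ii).

\begin{assumption}[Universality]\label{as:univ}
The set $\mX$ carries a compact metrizable topology with the same Borel sets as the norm. There is a measurable $\chi:\mX\to(0,1]$ with $\inf\chi>0$ such that $\{f/\chi:f\in\mH\}$ is a dense subspace of the continuous functions for this topology.
\end{assumption}

We write $S_\pm$ for the support of $P_\pm$ in this topology. If Assumption~\ref{as:univ} holds and $P$ is perfectly classifiable, then $\inf_\mH R=0$. Indeed, $P_+$ and $P_-$ are nearly concentrated on disjoint compact sets, and an element of $\mH$ separates these sets. So the error and the excess error coincide.

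\begin{example}[Bounded entropy]
In \cite{WI}, the set $\mX$ is totally bounded, and $\mH$ is universal and consists of Lipschitz functions. After passing to the closure of $\mX$, Assumption~\ref{as:univ} holds with the norm topology and $\chi=1$.
\end{example}

\begin{example}[Infinite entropy]\label{ex:ball}
Let $\mX$ be a closed ball of $L^2$ and let $K$ be the Gaussian kernel. Assumption~\ref{as:univ} holds with the weak topology and $\chi(x)=e^{-\|x\|^2/h}$; see Appendix~\ref{app:basic}.
\end{example}

For the minimax result, fix $s\in(0,1)$ and $\gamma,V,A>0$. Let $\mP$ be the set of laws such that $\omega(r)\le Ar^s$ for all $r>0$, and $X$ lies in a subset $\mX$ of the unit ball with
\begin{equation}\label{eq:ent}
\log\mN(\eps,\mX)\le V\eps^{-\gamma}\qquad(\eps>0).
\end{equation}
This is the entropy condition of \cite{WI}. Their small ball condition asks that balls centered in the support of $X$ have positive probability, which is always true.

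\subsection{Convergence Result}

\begin{theorem}[Exact criterion for exponential convergence]\label{thm:exp}\
\begin{enumerate}
\item[(i)] Let $\mX$ be arbitrary and suppose that $\delta>0$. There are $\overline\lambda,\beta>0$ such that, for every $n\ge1$,
\[
\Pr\big\{R(\hf_{n,\lambda})=0\text{ for all }\lambda\in(0,\overline\lambda]\big\}\ge1-2\exp(-\beta n).
\]
In particular, \eqref{eq:WI} holds for every $\lambda\in(0,\overline\lambda]$, even if $\lambda$ is chosen from the data.
\item[(ii)] Let Assumption~\ref{as:univ} hold, and let $P$ be perfectly classifiable, as it is under the Delaigle--Hall condition. Then $\delta>0$ if and only if $S_+\cap S_-=\emptyset$. If $S_+\cap S_-\ne\emptyset$, then for every deterministic sequence $\lambda_n>0$,
\[
\lim_{n\to\infty}\frac1n\log E[R(\hf_{n,\lambda_n})]=0 .
\]
\end{enumerate}
\end{theorem}

By part (ii), part (i) applies to every law in the setting of \cite{WI} for which \eqref{eq:WI} is true with the logit loss. It also removes the entropy condition and the lower bound on $\lambda$. Explicit values of $\beta$ and $\overline\lambda$ are given in Appendix~\ref{app:exp}.

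The next theorem describes what the Delaigle--Hall condition itself provides. Put $\tau=2$ for the smooth hinge loss and $\tau=\log(e/\lambda)$ for the logit loss.

\begin{theorem}[Minimax rate]\label{thm:minimax}
Let $K$ be the Gaussian kernel with a fixed bandwidth $h$.
\begin{enumerate}
\item[(i)] If $\mX$ is contained in the unit ball, then for all $P$, $n\ge1$ and $\lambda\in(0,1]$,
\[
E[R(\hf_{n,\lambda})]\le C_h\{\omega(\tau\lambda)+\tau\lambda\}+\frac2n\,\mN\big(\sqrt{hn\lambda/8},\mX\big).
\]
\item[(ii)] If $A$ is at least a constant depending on $(s,\gamma,V)$, then
\[
\inf_{\widetilde f_n}\ \sup_{P\in\mP}E[R(\widetilde f_n)]\asymp n^{-s}(\log n)^{-2s/\gamma},
\]
where the infimum is over all classifiers based on $n$ observations. For a suitable $\lambda\asymp n^{-1}(\log n)^{-2/\gamma}$, the classifier $\hf_{n,\lambda}$ attains this rate with the smooth hinge loss, and attains it up to a factor $(\log n)^s$ with the logit loss.
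\item[(iii)] Let $(\widetilde f_n)$ be any sequence of classifiers and let $0<t_n\to0$. There is a law with uniformly bounded curves that satisfies \eqref{eq:ent} and the Delaigle--Hall condition, and for which
$\limsup_nE[R(\widetilde f_n)]/t_n=\infty$.
\end{enumerate}
\end{theorem}

With $\lambda=8/(hn)$, the covering number in part (i) equals one. So the smooth hinge loss gives the rate $n^{-s}$ without any entropy condition.

\begin{remark}[Relation to Theorem 1 of \cite{WI}]\label{rem:WI}
The choice $\lambda_n=(\log n)^{-1/\gamma}$ is admissible in that theorem for large $n$, and the laws in Theorem~\ref{thm:minimax}(iii) satisfy its hypotheses. Hence \eqref{eq:WI} does not follow from them, whatever the loss and the universal kernel. The gap is in the last lemma of their appendix, which uses a Lipschitz constant of a perfect classifier with values $\pm1$. Such a constant exists only if the classes are a positive distance apart, and the Delaigle--Hall condition does not imply this.
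\end{remark}

\begin{example}[Truncated Gaussian processes]
The failure is not confined to worst-case laws. Take $P_\pm=N(\pm\Delta/2,\Sigma_0)$ in Example~\ref{ex:poly}. Choose $\gamma$ with $\sum_jj^{2/\gamma}(\theta_j+\Delta_j^2)<\infty$, and condition $P$ on the ellipsoid $\{x:\sum_jj^{2/\gamma}\ip x{\phi_j}^2\le1\}$, which satisfies \eqref{eq:ent} for some $V$. The new law has a bounded density with respect to $P$, so still $\omega(0+)=0$. Both Gaussian laws have full support in the Hilbert space whose unit ball is this ellipsoid, so $0\in S_+\cap S_-$. By Theorem~\ref{thm:exp}(ii), the rate is not exponential.
\end{example}

For Gaussian processes without truncation, we obtain the exact exponent.

\begin{theorem}[Gaussian processes]\label{thm:gauss}
Let $\mX=L^2$, let $K$ be the Gaussian kernel, and let $P_\pm=N(\mu_\pm,\Sigma_0)$ satisfy \eqref{eq:poly}.
\begin{enumerate}
\item[(i)] Fix $h$. If $\lambda_n\to0$ and $\log(1/\lambda_n)=O(\log n)$, then
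\[
E[R(\hf_{n,\lambda_n})]=(\lambda_n+1/n)^{1+o(1)}.
\]
\item[(ii)] There is $\kappa<\infty$ such that, with probability tending to one, $R(\hf_{n,\lambda})\ge n^{-\kappa}$ for all $\lambda>0$ and all bandwidths $h>0$.
\end{enumerate}
\end{theorem}

Thus $\lambda_n=1/n$ gives the error $n^{-1+o(1)}$ for every order $s$, whereas $\lambda_n=(\log n)^{-1/\gamma}$ gives only a logarithmic rate.

\subsection{Proof Overview}

\textbf{Step (i): Stability of the direction.} If $\delta>0$, the maximum margin direction is close to the direction of one weighted mean $E[\rho Z]$ with bounded weights. A single concentration event for this mean controls $\hf_{n,\lambda}$ for all small $\lambda$. If instead $x_0\in S_+\cap S_-$, every function with zero error vanishes at $x_0$. We find a law $Q\le(1+\eps)P$ under which the limiting classifier does not vanish there. Replacing $P$ by $Q$ costs at most a factor $(1+\eps)^n$.

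\textbf{Step (ii): Leave-one-out errors.} Divide $\mX$ into cells of diameter about $\sqrt{n\lambda}$. Among the observations with small weight in \eqref{eq:foc}, at most one per cell and label is misclassified when it is left out. The number of observations with large weight is controlled by $\omega$. The matching lower bound uses rare atoms in orthogonal directions.

\textbf{Step (iii): Translations.} The weights in \eqref{eq:foc} are nonnegative. For the Gaussian kernel, this makes the positive region stable under translation by the normal $v$ of any hyperplane separating the sample. We construct $v$ so that $\Delta+v$ has a moderate Cameron--Martin norm. The classifier then cannot do better than a test between two equivalent Gaussian laws. Localizing this argument in a slab of probability about $\lambda+1/n$ gives the exact exponent.

\section{Conclusion and Discussion}\label{sec:con}

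Exponential convergence of the RKHS classifier is governed by the supports of the classes. The Delaigle--Hall condition gives a polynomial rate once its order is specified, and no rate otherwise.

Several questions remain. We do not claim that our $\beta$ is optimal, and Theorem~\ref{thm:exp}(ii) is restricted to deterministic $\lambda_n$. We do not know whether the factor $(\log n)^s$ for the logit loss is necessary. Finally, Theorem~\ref{thm:gauss} concerns the classifier $\hf_{n,\lambda}$ and is not a minimax statement. Its lower bounds use the signs of the weights in \eqref{eq:foc}, so they do not apply to least squares or centroid methods.

\appendix

\section{Proof of Lemma \ref{lem:DH} and Note on the Gaussian Kernel}\label{app:basic}

\begin{proof}[Proof of Lemma \ref{lem:DH}]
Since $\mathrm{Var}(Y)=4q$ and $\mathrm{Cov}(Y,X)=2q\Delta$, we have
\[
\omega(r)=4q-4q^2\ip\Delta{(\Sigma+r)^{-1}\Delta}.
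\]
The Sherman--Morrison formula gives the first claim. If $\omega(0+)=0$, then $Y$ is a mean square limit of functions of $X$, so $P_+$ and $P_-$ are singular.

Put $v_M=\ip\Delta{\psi_M}=\ip{\psi_M}{\Sigma\psi_M}$. The residual variance of the regression of $Y$ on the first $M$ principal components is $4q(1-qv_M)$, and it tends to $\omega(0+)$. On the other hand, $\ip{\psi_M}{\Sigma_0\psi_M}/v_M^2=1/v_M-q$. Both conditions are therefore equivalent to $qv_M\to1$.
\end{proof}

Let $x_j$ be the coordinates of $x$ in an orthonormal basis of $L^2$. The Gaussian kernel equals $\sum_\nu g_\nu(x)g_\nu(x')$, where $\nu$ ranges over finitely supported multi-indices and
\[
g_\nu(x)=e^{-\|x\|^2/h}(2/h)^{|\nu|/2}x^\nu/\sqrt{\nu!}\,.
\]
By \cite[Theorem 4.21]{SC}, $\mH$ consists of the functions $f=\sum c_\nu g_\nu$ with $\sum c_\nu^2<\infty$, and $\|f\|_\mH^2\le\sum c_\nu^2$. By the Cauchy--Schwarz inequality, the series for $e^{\|x\|^2/h}f(x)$ converges uniformly on a ball, so its sum is weakly continuous there. These sums include all polynomials in finitely many coordinates. The Stone--Weierstrass theorem now proves Example~\ref{ex:ball}.

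\begin{lemma}\label{lem:affine}
Let $k\ge0$, $0<\xi\le1/h$, and $G(x)=\exp(-\xi\sum_{j\le k}x_j^2-\sum_{j>k}x_j^2/h)$. For the Gaussian kernel,
$\|G\cdot(b+\ip\psi\cdot)\|_\mH^2\le C_{k,\xi,h}(b^2+\|\psi\|^2)$.
\end{lemma}

\begin{proof}
With $c=1/h-\xi$, we have $G(x)=e^{-\|x\|^2/h}\prod_{j\le k}e^{cx_j^2}$. Expand $e^{ct^2}$ and $te^{ct^2}$ in the functions $(2/h)^{m/2}t^m/\sqrt{m!}$. The sums of squared coefficients are
\[
\sum_m\binom{2m}m\Big(\frac{ch}2\Big)^{2m}\quad\text{and}\quad\frac h2\sum_m(2m+1)\binom{2m}m\Big(\frac{ch}2\Big)^{2m},
\]
which are finite because $ch<1$. Hence the coefficient sequences of $G,Gx_1,Gx_2,\dots$ are uniformly bounded in $\ell^2$. By parity they have disjoint supports, and the claim follows.
\end{proof}

\section{Proof of Theorem \ref{thm:exp}}\label{app:exp}

In this appendix, norms and inner products are those of $\mH$. We use Bernstein's inequality in a separable Hilbert space, which follows from \cite[Theorem 3.4]{Pi}. If $\|W-EW\|\le B$ and $E\|W-EW\|^2\le\sigma^2$, then
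\begin{equation}\label{eq:bern}
\Pr(\|P_nW-EW\|\ge t)\le2\exp\{-nt^2/(2\sigma^2+2Bt/3)\}.
\end{equation}

\begin{proposition}\label{prop:dir}
Suppose that $\delta>0$. There is a unit vector $f^*$ with $\ip{f^*}Z\ge\delta$ almost surely and with the following property. For every $\eta\in(0,1)$ there are $p,\overline\lambda>0$ such that, with probability at least $1-2\exp(-np\eta^2\delta^2/80)$,
\[
\hf_{n,\lambda}\ne0\quad\text{and}\quad\big\|\hf_{n,\lambda}/\|\hf_{n,\lambda}\|-f^*\big\|^2\le4\eta\qquad\text{for all }\lambda\in(0,\overline\lambda].
\]
\end{proposition}

\begin{proof}
Consider the convex set of vectors $E[\rho Z]$, where $\rho=\rho(X,Y)\ge0$ is bounded and $E\rho=1$. Let $u$ be the point of least norm in its closure. Then $E[\rho\ip uZ]\ge\|u\|^2$ for all such $\rho$, so $\ip uZ\ge\|u\|^2$ almost surely. Conversely, if $\|f\|\le1$ and $\ip fZ\ge t$ almost surely, then $\|u\|\ge\ip fu\ge t$. Thus $\|u\|=\delta$, and we put $f^*=u/\delta$. Note that $\|Z-u\|\le1$ almost surely.

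Choose $\rho$ with $\|E[\rho Z]-u\|\le\eta\delta/4$, and put $p=1/\sup\rho$. Apply \eqref{eq:bern} to $W=\rho\cdot(Z-u,1)\in\mH\oplus\R$ with $B=2\sqrt2/p$, $\sigma^2=2/p$ and $t=\eta\delta/4$. With the stated probability, $P_n\rho\ge1/2$ and $\|P_n[\rho(Z-u)]\|\le\eta\delta/2$. On this event, which does not depend on $\lambda$, the vector $\bar u=P_n[\rho Z]/P_n\rho$ satisfies $\|\bar u-u\|\le\eta\delta$.

Write $\hf=\hf_{n,\lambda}$, $r=\|\hf\|$ and $m=\ip\hf{\bar u}$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\ell(m)\le(2/p)\,P_n\ell(\ip\hf Z).
\end{equation}
It suffices to prove that $r>0$ and $m\ge(1-\eta)\delta r$. Indeed, these imply $\ip{\hf/r}{f^*}\ge1-2\eta$, which is the assertion.

For the logit loss, put $r_0=\log(4/p)/(\eta\delta)$ and $\overline\lambda=\delta a(r_0)/(2r_0)$. By \eqref{eq:foc}, $2\lambda r\ge2\lambda\ip\hf{f^*}\ge\delta a(r)$. Hence $\lambda\le\overline\lambda$ forces $r\ge r_0$. Comparing $\hf$ with $rf^*$, which has the same penalty, gives $P_n\ell(\ip\hf Z)\le e^{-\delta r}$. By \eqref{eq:jensen},
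\[
\ell(m)\le(2/p)e^{-\delta r}\le\tfrac12e^{-(1-\eta)\delta r}\le\ell((1-\eta)\delta r),
\]
so $m\ge(1-\eta)\delta r$.

For the smooth hinge loss, put $T=\pi/2$ and $\overline\lambda=p\delta^2\ell((1-\eta)T)/(2T^2)$. The function $Tf^*/\delta$ has zero loss. Hence $\delta r\le T$ and $P_n\ell(\ip\hf Z)\le\lambda T^2/\delta^2$. By \eqref{eq:jensen}, $\ell(m)\le\ell((1-\eta)T)$. So $m\ge(1-\eta)T\ge(1-\eta)\delta r$, and $r>0$ because $m>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exp}(i)]
Take $\eta=\delta^2/16$. On the event of Proposition~\ref{prop:dir}, we have $\ip{\hf_{n,\lambda}}Z\ge\delta\|\hf_{n,\lambda}\|/2>0$ for $P$-almost every $Z$. This proves the claim with $\beta=p\delta^6/20480$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exp}(ii)]
If $\delta>0$, the continuous function $f^*/\chi$ is at least $\delta$ on $S_+$ and at most $-\delta$ on $S_-$. Conversely, if the supports are disjoint, Urysohn's lemma and density give $f\in\mH$ with $\pm f/\chi\ge1$ on $S_\pm$. Then $Yf(X)\ge\inf\chi$ almost surely, so $\delta>0$.

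Now let $x_0\in S_+\cap S_-$. We first observe:
\begin{equation}\label{eq:obs}
\text{if $f(x_0)\ne0$, then $R$ is bounded away from zero on a neighborhood of $f$ in $\mH$.}
\end{equation}
Indeed, $f$ has a constant nonzero sign on a neighborhood of $x_0$, which has positive mass under both $P_+$ and $P_-$. So $P\{Yf(X)<-t\}>0$ for some $t>0$, and this probability bounds $R(g)$ from below whenever $\|g-f\|\le t$.

By passing to subsequences, we may assume that $\lambda_n$ converges in $[0,\infty]$. Fix $\eps>0$. We will find a law $Q\le(1+\eps)P$ such that, for samples from $Q$, a positive multiple of $\hf_{n,\lambda_n}$ converges in probability to some $f$ with $f(x_0)\ne0$. Keep $R$ as the error under $P$, and let subscripts indicate the law of the sample. Then \eqref{eq:obs} gives, for large $n$,
\[
E_P[R(\hf_{n,\lambda_n})]\ge(1+\eps)^{-n}E_Q[R(\hf_{n,\lambda_n})]\ge c\,(1+\eps)^{-n}.
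\]
Since $\eps$ is arbitrary, the theorem follows.

\textbf{Case 1: $\lambda_n\to0$.} By singularity, one of $P_\pm$ has no atom at $x_0$; say $P_-$. By inner regularity, there are disjoint compact sets $A_\pm$ with $P_\pm(A_\pm)\ge1/(1+\eps)$ and $x_0\notin A_-$. Enlarge $A_+$ by a closed neighborhood of $x_0$ that is disjoint from $A_-$. Let $Q=P(\,\cdot\mid X\in A_Y)$, so that $Q\le(1+\eps)P$. The classes of $Q$ have disjoint supports, so $Q$ has a positive margin. By Proposition~\ref{prop:dir}, the normalized classifier converges in probability to the vector $f^*$ associated with $Q$. The point $x_0$ lies in the support of $Q_+$, so $f^*(x_0)>0$.

\textbf{Case 2: $\nu_n:=1/(2\lambda_n)\to\nu\in[0,\infty)$.} For any law $Q$, put
\[
\Phi_{Q,\nu}(g)=g-E_Q[a(\nu\ip gZ)Z].
\]
Since $a$ is nonincreasing, $\ip{\Phi_{Q,\nu}(g)-\Phi_{Q,\nu}(g')}{g-g'}\ge\|g-g'\|^2$. The map therefore has at most one zero. It has one, which we call $g_Q$. For $\nu=0$ this is $a(0)E_QZ$, and for $\nu>0$ it is $1/\nu$ times the minimizer of $E_Q\ell(\ip fZ)+\|f\|^2/(2\nu)$. By \eqref{eq:foc}, $2\lambda_n\hf_{n,\lambda_n}$ is the zero of $\Phi_{P_n,\nu_n}$. So, for samples from $Q$, the law of large numbers and the Lipschitz continuity of $a$ give
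\[
\|2\lambda_n\hf_{n,\lambda_n}-g_Q\|\le\|\Phi_{P_n,\nu_n}(g_Q)\|\to0\quad\text{in probability.}
\]

If $g_P(x_0)\ne0$, take $Q=P$. Otherwise, put
\[
J=I-\nu E[a'(\nu\ip{g_P}Z)\,Z\otimes Z],\qquad g^\circ=J^{-1}K_{x_0},\qquad W=a(\nu\ip{g_P}Z)\ip{g^\circ}Z .
\]
The operator $J$ is bounded and self-adjoint with $J\ge I$, and $K_{x_0}\ne0$ by density. Hence $g^\circ(x_0)>0$. On a neighborhood of $x_0$ we thus have $g^\circ>0$ and $\nu|g_P|\le1$. There $W$ is nonzero and has the sign of $Y$. Both labels occur in this neighborhood with positive probability, so $\mathrm{Var}(W)>0$.

Let $dQ_t=\{1+t(W-EW)\}\,dP$. Since $W$ is bounded, $Q_t$ is a law with $Q_t\le(1+\eps)P$ for small $|t|$. The map $(t,g)\mapsto\Phi_{Q_t,\nu}(g)$ is continuously differentiable, and its derivative in $g$ at $(0,g_P)$ is $J$. The implicit function theorem gives
\[
\frac d{dt}g_{Q_t}(x_0)\Big|_{t=0}=\big\langle K_{x_0},J^{-1}E[(W-EW)a(\nu\ip{g_P}Z)Z]\big\rangle=\mathrm{Var}(W)>0 .
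\]
So we may take $Q=Q_t$ for a small $t>0$.
\end{proof}

\section{Leave-One-Out Analysis}

Define
\[
B(r)=\inf_{g\in\mH}\{E(1-Yg(X))_++r\|g\|_\mH^2\},\qquad B_\lambda=2B(\tau\lambda)+\lambda .
\]

\begin{proposition}\label{prop:loo}
For every $P$, $n\ge1$ and $\lambda\in(0,1]$, the following hold.
\begin{enumerate}
\item[(a)] $E\sum_{i}\alpha_i\le B_\lambda/(2\lambda)$.
\item[(b)] $E[R(\hf_{n,\lambda})]\le\{4+1/(2n\lambda)\}B_\lambda$.
\item[(c)] If $\mX$ is divided into $N$ cells, on each of which $\|K_x-K_{x'}\|_\mH^2\le n\lambda$, then $E[R(\hf_{n,\lambda})]\le16B_\lambda+2N/n$.
\end{enumerate}
\end{proposition}

\begin{proof}
Norms and inner products are again those of $\mH$. Put $\Lambda=n\lambda$ and take $n'\in\{n,n+1\}$ observations. Let $f$ minimize $\sum_{i\le n'}\ell(\ip f{Z_i})+\Lambda\|f\|^2$. With $m_i=\ip f{Z_i}$ and $a_i=a(m_i)$, we have $2\Lambda f=\sum a_iZ_i$ and $2\Lambda\|f\|^2=\sum a_im_i$.

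Both losses satisfy $m\,a(m)\le\tau a(m)+\lambda$ for all $m$. For the smooth hinge loss, this holds because $a(m)=0$ for $m\ge2$. For the logit loss, it holds because $(m-\tau)_+e^{-m}\le e^{-\tau}\le\lambda$. Hence, for every $g\in\mH$,
\begin{align*}
\sum_ia_i&\le\sum_i(1-\ip g{Z_i})_++2\Lambda\ip fg\\
&\le\sum_i(1-\ip g{Z_i})_++\Lambda\tau\|g\|^2+\frac1{2\tau}\sum_ia_im_i\\
&\le\sum_i(1-\ip g{Z_i})_++n'\lambda\tau\|g\|^2+\frac12\sum_ia_i+\frac{n'\lambda}2 .
\end{align*}
Therefore $E\sum_ia_i\le n'B_\lambda$. The case $n'=n$ proves (a).

Now let $n'=n+1$, and let $f^{(i)}$ be the minimizer with observation $i$ omitted. Call $i$ a \textit{mistake} if $\ip{f^{(i)}}{Z_i}\le0$. The expected number of mistakes is $(n+1)E[R(\hf_{n,\lambda})]$. Fix a mistake $i$, and put $d=f-f^{(i)}$ and $D_k=\ip d{Z_k}$, so that $D_i\ge m_i$. Subtracting the two first-order conditions and pairing with $d$ gives
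\begin{equation}\label{eq:loo}
2\Lambda\|d\|^2+\sum_{k\ne i}\{a(m_k-D_k)-a(m_k)\}D_k=a_iD_i .
\end{equation}
Every summand is nonnegative, so $m_i\le D_i\le\|d\|\le a_i/(2\Lambda)$. If $m_i\le1$ then $a_i\ge1/4$, and otherwise $a_i>2\Lambda$. Thus there are at most $\{4+1/(2\Lambda)\}\sum a_i$ mistakes, which proves (b).

For (c), call $i$ \textit{light} if $a_i\le1/16$. By \eqref{eq:a}, a light index has $m_i>1$. At most $16\sum a_i$ indices are not light. It therefore suffices to show that each pair of a cell and a label contains at most one light mistake.

Suppose that $i\ne j$ are two such mistakes with $m_j\le m_i$, and use \eqref{eq:loo} for $i$. Since $\|Z_i-Z_j\|^2\le\Lambda$,
\[
(D_i-D_j)^2\le\Lambda\|d\|^2\le a_iD_i/2\le D_i/32 .
\]
As $D_i>1$, this gives $D_j\ge D_i/2$. Using $\sqrt x\le x+1/4$, $D_i\ge m_i$ and \eqref{eq:a}, we also get
\[
m_j-D_j\le m_i-D_i+a_iD_i/2+1/4\le a_im_i/2+1/4<1 .
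\]
The $j$th summand in \eqref{eq:loo} is then at least $(1/4-1/16)D_i/2=3D_i/32$. This exceeds $a_iD_i$, a contradiction.
\end{proof}

\section{Proof of Theorem \ref{thm:minimax}}

\subsection{Upper Bounds}
Given $\psi$, the optimal intercept in $\omega$ is $b=EY-\ip\psi{EX}$, and $b^2\le2+2\|\psi\|^2$. Put
\[
g(x)=c(x)(b+\ip\psi x),\qquad c(x)=2e^{(1-\|x\|^2)/h}\in[2,2e^{1/h}].
\]
For $c\ge2$ and $t\in\R$, we have $(1-ct)_+\le2c(1-t)^2$. Indeed, the left side vanishes for $t\ge1/2$ and is at most $c(1-t)$ otherwise. Apply this with $t=Y(b+\ip\psi X)$, and use Lemma~\ref{lem:affine} with $k=0$. We obtain
\[
B(r)\le C_h\{\omega(r)+r\}.
\]
Moreover, $\|K_x-K_{x'}\|_\mH^2\le2\|x-x'\|^2/h$. So a cover by balls of radius $\sqrt{hn\lambda/8}$ provides the cells in Proposition~\ref{prop:loo}(c). This proves (i).

For the upper bounds in (ii), take
\[
\eps_n=\Big\{\frac{2V}{(1-s)\log n}\Big\}^{1/\gamma},\qquad\lambda=\frac{8\eps_n^2}{hn}.
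\]
Then $\mN(\eps_n,\mX)\le n^{(1-s)/2}$. By (i), the error is at most $C(\tau\lambda)^s+2n^{-(1+s)/2}$ for large $n$, as required for both losses.

\subsection{A Family of Laws}
Let $e_0=1$ and $e_j(t)=\sqrt2\cos(\pi jt)$ for $j\ge1$. Put $c_0=\min\{1,(V/3)^{1/\gamma}\}$ and
\[
d_j=c_0\{\log(j+e)\}^{-1/\gamma},\qquad\mX_0=\{0\}\cup\{\pm d_je_j:j\ge0\}.
\]
The set $\mX_0$ is compact and uniformly bounded. If $\eps\ge c_0$, one ball of radius $\eps$ covers it. Otherwise,
\[
\mN(\eps,\mX_0)\le1+2\exp\{(c_0/\eps)^\gamma\}\le\exp\{3(c_0/\eps)^\gamma\}.
\]
So \eqref{eq:ent} holds.

Let $(p_j)_{j\ge0}$ be positive probabilities and let $\sigma=(\sigma_j)_{j\ge0}$ be signs. Define $P_\sigma$ by drawing $J\sim(p_j)$ and a uniform label $Y$ independently, and setting
\[
X=Y\sigma_Jd_Je_J .
\]
The operator $\Sigma$ has eigenvalues $p_jd_j^2>0$ in the basis $(e_j)$. The choice $b=0$, $\psi=\sum_{j\le M}\sigma_je_j/d_j$ gives
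\begin{equation}\label{eq:omega}
\omega(r)\le\sum_{j>M}p_j+(M+1)r/d_M^2 .
\end{equation}
Hence $\omega(0+)=0$, and the Delaigle--Hall condition holds. We note that $\Sigma_+=\Sigma_-=\Sigma_0$ is injective here. By Lemma~\ref{lem:DH}, the familiar series form $\sum_j\Delta_j^2/\theta_j=\infty$ therefore also holds, in the eigenbasis of $\Sigma_0$.

\begin{lemma}\label{lem:atoms}
Let $I_n=\{j:p_j\le1/(2n)\}$ and $\pi_n=\sum_{j\in I_n}p_j$. For any classifiers $\widetilde f_n$, we have $\sup_\sigma E_\sigma[R(\widetilde f_n)]\ge\pi_n/4$ for all $n$. Moreover, some $\sigma$ satisfies $\limsup_nE_\sigma[R(\widetilde f_n)]/\pi_n\ge1/4$.
\end{lemma}

\begin{proof}
Let $U_n(\sigma)\in[0,1]$ be the probability of an error, given that the index of the test point lies in $I_n$. Then $E_\sigma[R(\widetilde f_n)]\ge\pi_nU_n(\sigma)$. Draw the signs independently and uniformly. An index $j\in I_n$ is absent from the sample with probability $(1-p_j)^n\ge1/2$. In that case, the label of a test point with index $j$ is uniform given the sample and the test curve. Hence $U_n$ has mean at least $1/4$, which proves the first claim. By Fatou's lemma applied to $1-U_n$, the mean of $\limsup_nU_n$ is also at least $1/4$. This proves the second claim.
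\end{proof}

\subsection{Lower Bounds}
For (ii), take $p_0=1/2$ and $p_j=c(d_j^{2s}/j)^{1/(1-s)}$ for $j\ge1$, where $c$ normalizes the sum. Put $r_j=p_jd_j^2$, which decreases to zero for $j\ge1$. The sequence $p_j$ is regularly varying with index less than $-1$, so
\begin{equation}\label{eq:tail}
\sum_{j\ge M}p_j\asymp Mp_M\asymp r_M^s\qquad(M\ge1).
\end{equation}
If $r_{M+1}<r\le r_M$ with $M\ge1$, then \eqref{eq:omega} gives $\omega(r)\lesssim r_{M+1}^s+r\,r_M^{s-1}\le2r^s$. If $r>r_1$, then $\omega(r)\le1\lesssim r^s$. Thus every $P_\sigma$ belongs to $\mP$ when $A$ is large enough.

For $n\ge2$, let $M$ be the least element of $I_n$. As $n\to\infty$, we have $p_M\asymp1/n$ and $\log M\asymp\log n$. By \eqref{eq:tail}, $\pi_n\asymp n^{-s}(\log n)^{-2s/\gamma}$. Lemma~\ref{lem:atoms} completes the proof of (ii).

For (iii), choose $n_1<n_2<\cdots$ such that $t_n\le4^{-k}$ for $n\ge n_k$. For each $k\ge1$, split the mass $2^{-k}$ into finitely many positive parts of size at most $1/(2n_{k+1})$. Let $(p_j)$ list all these parts. For $n_k\le n<n_{k+1}$, we have $\pi_n\ge2^{-k}\ge2^kt_n$. The second claim of Lemma~\ref{lem:atoms} proves (iii). \qed

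\section{Proof of Theorem \ref{thm:gauss}}

\subsection{Additional Notation}
Write $x_j=\ip x{\phi_j}$, $x^\perp=x-x_1\phi_1$ and $\bar\mu=(\mu_++\mu_-)/2$. The first coordinate of the observation $X_i$ is denoted by $X_{i,1}$. For large $M$, put
\[
\psi=\sum_{j=2}^M\frac{\Delta_j}{\theta_j}\phi_j,\qquad D=\sum_{j=2}^M\frac{\Delta_j^2}{\theta_j},\qquad T=\sum_{j>M}\Delta_j^2 .
\]
By \eqref{eq:poly},
\begin{equation}\label{eq:DT}
D\asymp M^{1+\kappa_1-2\kappa_2},\qquad T\asymp M^{1-2\kappa_2}\asymp\theta_MD,\qquad\|\psi\|^2\le D/\theta_M .
\end{equation}
In part (i), write $\lambda=\lambda_n$, $\zeta=\lambda+1/n$ and $L=\log(1/\zeta)$. The assumptions give $L\to\infty$ and $\log(1/\lambda)=O(L)$.

\subsection{Upper Bound}
We show that $B(r)\le r^{1-o(1)}$ as $r\to0$. Fix $\eps\in(0,1)$. In Lemma~\ref{lem:affine}, choose $\xi$ small and $k$ large, so that $2\xi\theta_1<\eps$ and $2\theta_{k+1}/h<\eps$. Since $X$ is Gaussian given $Y$ and $\sum\theta_j<\infty$, we have $E[G(X)^{-1/\eps}]<\infty$. By Markov's inequality, $P\{G(X)<r^\eps\}\le Cr$.

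Take the least $M$ with $D\ge128\log(1/r)$. Put $F(x)=4\ip\psi{x-\bar\mu}/D$ and $g=r^{-\eps}GF$. Then $YF(X)\sim N(2,16/D)$, so $P\{YF(X)<1\}\le e^{-D/32}\le r^4$. Since $0<G\le1$,
\[
(1-Yg(X))_+\le\mathbf 1\{G(X)<r^\eps\}+(1+r^{-\eps}|F(X)|)\,\mathbf 1\{YF(X)<1\}.
\]
By the Cauchy--Schwarz inequality, the mean of the right side is at most $Cr$. Lemma~\ref{lem:affine} and \eqref{eq:DT} give $\|g\|_\mH^2\le Cr^{-2\eps}\{\log(1/r)\}^C$. As $\eps$ is arbitrary, $B(r)\le r^{1-o(1)}$, and hence $B_\lambda\le\lambda^{1-o(1)}$. Proposition~\ref{prop:loo}(a) and (b) now yield
\begin{equation}\label{eq:up}
E\sum_i\alpha_i\le\zeta^{-o(1)},\qquad E[R(\hf_{n,\lambda})]\le\zeta^{1-o(1)} .
\end{equation}

\subsection{Translation Inequality}
Define
\[
v=\frac{2T}D\psi-\sum_{j>M}\Delta_j\phi_j,\qquad u(x)=\ip v{x-\bar\mu}.
\]
Then $v_1=0$. By \eqref{eq:DT}, uniformly in $M$,
\begin{equation}\label{eq:v}
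\begin{gathered}
\ip v\Delta=T,\qquad\ip v{\Sigma_0v}\le\frac{4T^2}D+\theta_MT\lesssim\frac{T^2}D,\qquad\|v\|^2\lesssim T\lesssim1,\\
d^2:=\sum_{j\ge2}\frac{(\Delta_j+v_j)^2}{\theta_j}=\sum_{j=2}^M\Big(1+\frac{2T}{D\theta_j}\Big)^2\frac{\Delta_j^2}{\theta_j}\lesssim D .
\end{gathered}
\end{equation}
Call $i$ \textit{bad} if $Y_iu(X_i)<T/4$. The variable $Y_iu(X_i)$ is $N(T/2,\ip v{\Sigma_0v})$ and is independent of $(Y_i,X_{i,1})$. So there is $c_1>0$, not depending on $M$, such that
\begin{equation}\label{eq:bad}
\Pr(i\text{ is bad}\mid Y_i,X_{i,1})\le e^{-c_1D}.
\end{equation}
The Gaussian kernel satisfies
\begin{equation}\label{eq:shift}
K(x',x+v)\,e^{(2u(x)+\|v\|^2)/h}=K(x',x)\,e^{2u(x')/h}.
\end{equation}
With $\hf=\hf_{n,\lambda}$, it follows from \eqref{eq:foc} that
\begin{equation}\label{eq:Psi}
\Psi(x):=e^{(2u(x)+\|v\|^2)/h}\hf(x+v)-\hf(x)=\sum_i\alpha_iK(X_i,x)\,Y_i\big(e^{2u(X_i)/h}-1\big).
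\end{equation}

Fix $b_0$ such that $\{\|x^\perp\|\le b_0\}$ has probability at least $3/4$ under $P_+$, $P_-$ and $N(\bar\mu-v/2,\Sigma_0)$, for all $M$. This is possible by \eqref{eq:v}. Let $\varphi_\pm$ be the density of the first coordinate under $P_\pm$.

\begin{lemma}\label{lem:shift}
Let $I$ be an interval and $U=\{x:x_1\in I,\ \|x^\perp\|\le b_0\}$. If $\Psi\ge0$ on $U$, then
\[
R(\hf)\ge c\,e^{-CD}\int_I\min\{\varphi_+,\varphi_-\},
\]
where $c$ and $C$ depend only on $P$.
\end{lemma}

\begin{proof}
Let $\widetilde P=N(\mu_--v,\Sigma_0)$. For $x\in U$, $\hf(x)>0$ implies $\hf(x+v)>0$. Hence
\[
P_+(\hf\le0)+P_-(\hf>0)\ge P_+(U\cap\{\hf\le0\})+\widetilde P(U\cap\{\hf>0\})\ge(P_+\wedge\widetilde P)(U),
\]
where $\wedge$ denotes the minimum of two measures. Under both laws, $x_1$ and $x^\perp$ are independent, and $x_1$ has density $\varphi_+$ or $\varphi_-$, respectively.

Take as a reference measure the law of $x^\perp$ under $N(\bar\mu-v/2,\Sigma_0)$. The two laws of $x^\perp$ differ from it by opposite shifts in finitely many coordinates. Their densities are $\exp(\pm dW/2-d^2/8)$, where $W$ is standard normal under the reference measure. The event $\{|W|\le2,\ \|x^\perp\|\le b_0\}$ has reference probability at least $1/2$. So
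\[
(P_+\wedge\widetilde P)(U)\ge\tfrac12e^{-d-d^2/8}\int_I\min\{\varphi_+,\varphi_-\}.
\]
Multiply by $\min\{w,1-w\}$ and use \eqref{eq:v}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauss}(ii)]
Take the least $M$ with $c_1D\ge2\log n$. By \eqref{eq:bad}, no index is bad with probability at least $1-1/n$. On this event, every term in \eqref{eq:Psi} is nonnegative for all $h$ and $\lambda$. Apply Lemma~\ref{lem:shift} with $I=\R$, and note that $D\lesssim\log n$.
\end{proof}

\subsection{Lower Bound in Part (i)}
Fix $\eps>0$ and take the least $M$ with $D\ge\eps L$. For large $n$, we have $D\le C\eps L$ with $C$ independent of $\eps$, and $T\ge L^{-O(1)}$. Define $U$ by
\[
t=\sqrt{2\theta_1L}-L^{1/4},\qquad I=[t,t+1].
\]
On $I$, both densities $\varphi_\pm$ equal $\exp\{-L+\sqrt{2/\theta_1}\,L^{3/4}+O(\sqrt L)\}$. Therefore
\begin{equation}\label{eq:slab}
\zeta^{-1}\int_I\min\{\varphi_+,\varphi_-\}\to\infty .
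\end{equation}
We will show that $\Psi\ge0$ on $U$ with probability tending to one. Lemma~\ref{lem:shift} then gives $E[R(\hf)]\ge c\,\zeta^{1+C\eps}$ for large $n$. Together with \eqref{eq:up}, this proves the theorem.

Choose $\eps'>0$ with $\eps'\sqrt{2/\theta_1}<\min\{1,c_1\eps/2\}$, and define $\eta$ by $3\eta=\min\{c_1\eps/4,\ (\eps')^2/h\}$. Call $i$ \textit{near} if $X_{i,1}\ge t-\eps'\sqrt L$. By the Gaussian tail bound and \eqref{eq:bad}, for large $n$ an index is near and bad with probability at most
\[
\zeta^{1-\eps'\sqrt{2/\theta_1}-o(1)}\,\zeta^{c_1\eps}\le\zeta^{1+c_1\eps/2}.
\]
The following events thus have probability tending to one.
\begin{enumerate}
\item[(E1)] $\sum_i\alpha_i\le\zeta^{-\eta}$, by \eqref{eq:up} and Markov's inequality.
\item[(E2)] At least $n\zeta$ observations lie in $U$, by \eqref{eq:slab}, $n\zeta\ge1$ and Chebyshev's inequality.
\item[(E3)] At most $n\zeta^{1+3\eta}$ indices are near and bad, by Markov's inequality.
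\end{enumerate}
We work on their intersection.

\textbf{Total weight.} Put $S(x)=\sum_i\alpha_iK(X_i,x)$. We claim that $S(x^\circ)\ge c$ for some $x^\circ\in U$. If some $X_i\in U$ has $Y_i\hf(X_i)>1$, then $S(X_i)>1$. Otherwise, $\alpha_i\ge1/(8n\lambda)$ for every $X_i\in U$, and by (E2) these weights sum to at least $1/8$. The claim then follows because the diameter of $U$ is bounded uniformly in $n$.

For $x\in U$, the bound $\|X_i-x\|^2\le2\|X_i-x^\circ\|^2+2\|x^\circ-x\|^2$ gives $K(X_i,x)\ge cK(X_i,x^\circ)^2$. By the Cauchy--Schwarz inequality and (E1),
\begin{equation}\label{eq:S}
S(x)\ge c\,S(x^\circ)^2\Big/\sum_i\alpha_i\ge c\,\zeta^\eta\qquad(x\in U).
\end{equation}

\textbf{Weight of bad indices.} The function $u$ is bounded on $U$ uniformly in $n$, because $v_1=0$ and $\|v\|\lesssim1$. By \eqref{eq:shift}, for $x\in U$,
\[
K(X_i,x)\big(2+e^{2u(X_i)/h}\big)\le C\exp\{-(X_{i,1}-x_1)^2/h\}.
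\]
If $i$ is not near, the right side is at most $C\zeta^{3\eta}$.

The indices that are near and bad have total weight at most $\zeta^{3\eta}$. If $\lambda\ge1/n$, this follows from (E3), $\alpha_i\le1/(2n\lambda)$ and $\zeta\le2\lambda$. If $\lambda<1/n$, then $n\zeta^{1+3\eta}<2\zeta^{3\eta}<1$ for large $n$, so there is no such index. Combining these bounds with (E1), we obtain
\begin{equation}\label{eq:badsum}
\sum_{i\text{ bad}}\alpha_iK(X_i,x)\big(2+e^{2u(X_i)/h}\big)\le C\zeta^{2\eta}\qquad(x\in U).
\end{equation}

\textbf{Combining the bounds.} Put $\vartheta=1-e^{-T/(2h)}$, so that $L^{-O(1)}\le\vartheta\le1$. The factor $Y_i(e^{2u(X_i)/h}-1)$ in \eqref{eq:Psi} is at least $\vartheta$ if $i$ is not bad. It is always at least $\vartheta-(2+e^{2u(X_i)/h})$. By \eqref{eq:S} and \eqref{eq:badsum}, for large $n$,
\[
\Psi(x)\ge c\,\vartheta\,\zeta^\eta-C\zeta^{2\eta}>0\qquad\text{for all }x\in U .
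\]
This completes the proof. \qed

\end{document}
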